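\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}

\title{Sample Amplification for Convex Bodies and Log-Concave Distributions: Subexponential Generation and Minimax Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

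\begin{document}
\maketitle

\begin{abstract}
A sample amplifier receives $n$ independent draws from an unknown distribution and returns $n+m$ points whose joint law is within total variation distance $\varepsilon$ of $n+m$ independent draws. We determine the sample complexity of this task for uniform distributions on convex bodies in $\R^d$, up to a factor $\sqrt{\log d}$ in the exponent. With $\ell=\log(dm/\varepsilon)\le cd/\log d$, the logarithm of the least sufficient $n$ lies between $\sqrt{d\ell}/100$ and $C\sqrt{d\ell\log d}$. Adding one point therefore takes $\exp(\widetilde\Theta(\sqrt d))$ samples, although learning the distribution takes $\exp(\Omega(d))$. The upper bound rests on a structural result: after an affine change of coordinates, every convex body almost contains a large set from one short, universal list. The list is obtained by smoothing the optimal transport map from the Gaussian measure to the body. The same result shows that the volume of a convex body can be estimated to within any fixed relative error from $\exp(O(\sqrt d\log d))$ uniform samples. We further give a pruning procedure that amplifies every log-concave distribution from $\exp(\widetilde O(d^{5/7}))$ samples. Both amplifiers keep all of the real observations, while the lower bound applies to arbitrary amplifiers.
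\end{abstract}

\section{Introduction}\label{sec:intro}

Training sets are routinely enlarged with artificial observations, for example by interpolating between real ones \citep{smote,mixup}. \citet{agsv} formalized an exacting version of this practice, called \emph{sample amplification}: the enlarged data set must be indistinguishable from an independent sample, even to a verifier who knows the true distribution. The optimal error is the deficiency between two experiments of different sample sizes, a quantity studied earlier by \citet{lecam} and \citet{mammen}. Amplification can be possible well before learning is. It takes $\Theta(\sqrt k)$ samples for distributions on $k$ points and $\Theta(\sqrt d)$ samples for Gaussians with unknown mean in $\R^d$, against $\Theta(k)$ and $\Theta(d)$ for learning. \citet[Section 1.3]{agsv} asked for tight bounds for other natural distribution classes. \citet{aghsv} provided such bounds for exponential families, product models and some smooth density classes. They also showed that a known atom can make amplification arbitrarily easier than learning, and that there is no saving in certain low-rank models. \citet{bcm} showed that there is no saving for examples labeled by a parity function.

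Convexity defines two of the basic nonparametric models of high-dimensional learning theory: uniform distributions on convex bodies, and log-concave distributions. Their estimation rates in fixed dimension have been studied extensively \citep{kimsamworth,dks,kdr}, but the dependence on the dimension is prohibitive. \citet{gr} proved that learning a convex body from uniform samples requires $\exp(\Omega(\sqrt d))$ points, and \citet{kdr} raised the bound to $\exp(\Omega(d))$. \citet{eldan} showed that polynomially many points do not even determine the volume. A subexponential upper bound is available in a different model: \citet{kos} learn convex sets from $\exp(\widetilde O(\sqrt d))$ labeled Gaussian examples by truncating Hermite expansions. There the sampling distribution is known, whereas here it is the unknown object.

To our knowledge, the amplification question has remained open for both models. Learning first and then sampling costs exponentially many observations, and the lower bounds inherited from parametric subfamilies are only polynomial in $d$. Convexity appears to help, since any average of sample points is again in the body. Such averages are easily detected, however. They are too strongly correlated with the points that produced them, or they lie in a region of exponentially small probability. A successful amplifier has to place a point far from all observations, in a region of non-negligible probability, and still be nearly certain that the point belongs to a body that it cannot learn. We determine how many samples this takes.

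\subsection{Our Contributions}

We first prove that convex bodies have simple cores. For each $\delta\in(0,1]$ there is a list of sets, of description length $\exp(\widetilde O(1/\delta))$, such that every suitably positioned body almost contains a listed set with an $\Omega(e^{-2d\delta})$ fraction of its volume (Theorem~\ref{thm:list}). A core can be recognized from positive examples by its empirical density, which yields a generator of synthetic points and a volume estimator (Theorem~\ref{thm:bodies}). For log-concave distributions the empirical density no longer certifies a core, and we supply a pruning procedure that does (Theorem~\ref{thm:logconcave}). Shuffling the synthetic points into the real data gives amplifiers that use $\exp(O(\sqrt d\log d))$ samples for convex bodies and $\exp(O(d^{5/7}\log^{6/7}d))$ samples for log-concave distributions (Theorem~\ref{thm:upper}). In both models, amplification is thus easier than learning by more than any polynomial. Finally, we prove that every amplifier for convex bodies needs $\exp(\Omega(\sqrt{d\log d}))$ samples (Theorem~\ref{thm:lower}). For convex bodies the two bounds also have the same dependence on the number of added points and on the error. They differ by a factor $O(\sqrt{\log d})$ in the exponent. For general log-concave distributions we do not determine the power of $d$ in the exponent, which lies between $1/2$ and $5/7$. All results concern sample size, and the procedures are not computationally efficient.

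\subsection{Organization}

Section~\ref{sec:setup} defines amplifiers and generators. Section~\ref{sec:list} explains why convex bodies have simple cores, and Section~\ref{sec:generation} uses them to generate synthetic points. Section~\ref{sec:minimax} states the upper and lower bounds for amplification. Section~\ref{sec:discussion} lists what remains open. Appendix~\ref{app:facts} records the published results that we use, and Appendix~\ref{app:proofs} contains all proofs.

\section{Problem Setup}\label{sec:setup}

\paragraph{Distribution classes.}
Throughout, $d\ge2$, $B$ is the closed Euclidean unit ball of $\R^d$, and $c,C$ are positive absolute constants whose values may change between occurrences. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log d$. A convex body is a compact convex set with nonempty interior. Let $\cK_d$ be the class of uniform distributions on convex bodies, and let $\cL_d\supset\cK_d$ be the class of distributions with a log-concave density. We write $p$ for the upper semicontinuous density of $P\in\cL_d$ and $P_n$ for an empirical measure.

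\paragraph{Evaluation criterion.}
An $(n,n+m)$ amplifier is a Markov kernel from $(\R^d)^n$ to $(\R^d)^{n+m}$. It has error $\varepsilon$ on a class $\mathcal P$ if, for every $P\in\mathcal P$, it maps $P^{\otimes n}$ to a law within total variation distance $\varepsilon$ of $P^{\otimes(n+m)}$. Let
\[
N(\mathcal P;m,\varepsilon):=\min\{n:\text{some $(n,n+m)$ amplifier has error $\varepsilon$ on }\mathcal P\}.
\]
If $n$ samples suffice, so do $n+1$, since an extra observation can be appended unchanged. We always take $m\ge1$ and $\varepsilon\in(0,1/2]$.

\paragraph{Generators.}
An $(n,L,\beta)$-generator for $\mathcal P$ maps $n$ independent observations to a distribution $\widehat Q$, with density $\widehat q$, such that
\[
\E\,\widehat Q\{x:\widehat q(x)>e^Lp(x)\}\le\beta\qquad\text{for every }P\in\mathcal P.
\]
A generator rarely leaves the support of $P$, but it may cover only an $e^{-L}$ fraction of the mass. This one-sided requirement is related to validity constraints in generative modeling \citep{hkkt,km}.

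\paragraph{From generation to amplification.}
We use the split-and-shuffle device of \citet{agsv} and \citet{aghsv}, in the following form.

\begin{proposition}[Shuffling]\label{prop:shuffle}
If $\mathcal P$ has an $(n,L,\varepsilon/(2m))$-generator, then
\[
N(\mathcal P;m,\varepsilon)\le n+m\lceil e^Lm^2/\varepsilon^2\rceil .
\]
The amplifier returns all of its input points together with $m$ synthetic ones.
\end{proposition}

It therefore suffices to make $L$ and $\log n$ small at the same time.

\paragraph{Gaussian smoothing.}
Let $\gamma$ denote the standard Gaussian measure on $\R^d$ and also its density, and let $G,G'\sim\gamma$ be independent. The Ornstein--Uhlenbeck operator acts on scalar or vector-valued functions by
\[
U_\delta f(g):=\E f\bigl(e^{-\delta}g+\sqrt{1-e^{-2\delta}}\,G'\bigr).
\]
For a bounded Borel set $A$ of positive volume, $T_A$ is the Brenier map from $\gamma$ to $\Unif(A)$ and $S_A$ is its inverse (Fact~\ref{fact:brenier}). We fix Borel versions, with $T_A$ taking values in $A$.

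\section{How Convexity Leads to a Short List of Cores}\label{sec:list}

Set $R:=100d^2$. Let $\cC$ be the family of convex bodies that are contained in $RB$ and contain some ball of radius $1/R$. Polynomially many samples suffice to bring an unknown body into $\cC$ by an affine map (Lemma~\ref{lem:round}).

\paragraph{The mechanism.}
Write a uniform point of $K$ as $T_K(G)$, and replace it by $U_\delta T_K(G)$. The smoothed point has three properties.
(1)~It lies in $K$, because it is an average of points of $K$.
(2)~Its density is at most $e^{2d\delta}/\vol(K)$, because the Jacobian of a Brenier map is positive semidefinite and $\log\det$ is concave on such matrices.
(3)~It is almost a polynomial of degree $\widetilde O(1/\delta)$ in $G$, however complicated the boundary of $K$ may be.
The concavity in (2) is the source of displacement convexity \citep{mccann}, and \citet{adm} used sums of Brenier maps from the Gaussian measure to prove volume inequalities. The truncation in (3) is the low-degree method used by \citet{kos}. Here it is applied to the transport map instead of the indicator function of the set.

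\begin{theorem}[Universal list of cores]\label{thm:list}
For every $\delta\in(0,1]$ and $\beta\in(0,1/2]$ there is a finite family $\cA(\delta,\beta)$ of Borel subsets of $RB$, each of positive volume, with
\[
\log\#\cA(\delta,\beta)\le\exp\bigl(C\delta^{-1}\log d\,\log(d/\beta)\bigr),
\]
such that for every $K\in\cC$ some $A\in\cA(\delta,\beta)$ satisfies
\[
\vol(A\setminus K)\le\beta\vol(A)
\qquad\text{and}\qquad
\vol(A)\ge\tfrac1{64}\,e^{-2d\delta}\vol(K).
\]
\end{theorem}

The parameter $\delta$ trades the size of the core against its description length. The two costs, $e^{2d\delta}$ and $\exp(\widetilde O(1/\delta))$, agree when $\delta$ is of order $d^{-1/2}$ up to logarithms. This is the origin of the exponent $\sqrt d$.

\section{When Generation Is Possible without Learning}\label{sec:generation}

\subsection{Convex Bodies}

If $P=\Unif(K)$, then
\begin{equation}\label{eq:density}
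\frac{P(A)}{\vol(A)}=\frac{1}{\vol(K)}\cdot\frac{\vol(A\cap K)}{\vol(A)}.
\end{equation}
The sets of nearly maximal average density are thus exactly the sets that lie almost inside $K$. Among the listed sets that contain enough observations, the generator picks the one of largest empirical density and returns the uniform distribution on it. The selection rule is in the spirit of minimum-volume set estimation \citep{scottnowak}.

\begin{theorem}[Generation for convex bodies]\label{thm:bodies}
For every $\delta\in(0,1]$ and $\beta\in(0,1/2]$, the class $\cK_d$ has an $(n,2d\delta+7,\beta)$-generator with
\[
\log n\le2d\delta+C\delta^{-1}\log d\,\log(d/\beta).
\]
The same $n$ observations give an estimate $\widehat V$ such that $|\widehat V/\vol(K)-1|\le\beta$ with probability at least $1-\beta$.
\end{theorem}

\begin{remark}[Volume from random points]
With $\delta=\log d/\sqrt d$ and fixed $\beta$, the volume of an arbitrary convex body is estimated to relative error $\beta$ from $\exp(O(\sqrt d\log d))$ uniform points, without membership queries. This complements the superpolynomial lower bound of \citet{eldan}. We are not aware of an earlier subexponential upper bound.
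\end{remark}

\subsection{Log-Concave Distributions}

For a general log-concave density, a set may have high average density although most of it lies outside the support. We proceed in two stages. The first selects a listed set $A_0$ with a large value of $P(A)^{1+s}/\vol(A)^s$, for a small $s>0$. H\"older's inequality is then nearly tight on $A_0$, which limits how strongly $P$ can concentrate inside it. The second stage repeatedly removes parts of the current set that have noticeable volume but almost no observations, in the manner of boosting proofs of dense model theorems \citep{ttv}.

The candidate parts are built from smoothed families of halfspaces. For $x\in RB$ let $\bar x:=(x/R,-1)/\sqrt2\in\R^{d+1}$, so that $|\bar x|\le1$. Let $\cW$ be the set of Borel maps $w:\R^d\to\R^{d+1}$ with $|w|\le1$. Given parameters $\delta_2$ and $\theta$, define
\begin{equation}\label{eq:tests}
f_{A,w}(x):=\bigl\langle U_{\delta_2}w(S_A(x)),\,\bar x\bigr\rangle,
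\qquad
H(A,w):=\{x\in A:f_{A,w}(x)>\theta\}.
\end{equation}
Algorithm~\ref{alg:prune} uses a finite net $\cW_0\subset\cW$. The net and the numerical parameters are specified in the proof of Theorem~\ref{thm:logconcave}.

\begin{algorithm}[htbp]
\caption{Select, prune and smooth}\label{alg:prune}
\begin{algorithmic}[1]
\small
\REQUIRE Observations from $P\in\cL_d$; parameters $s,\delta_1,\delta_2,a,\theta,\kappa,J$; net $\cW_0$.
\STATE Whiten the data using the mean and covariance of a separate batch.
\STATE On a fresh batch, choose $A_0\in\cA(\delta_1,1/2)$ maximizing $P_n(A)^{1+s}/\vol(A)^s$ subject to $P_n(A)\ge a/2$. Set $\widehat a\leftarrow P_n(A_0)$ and $A\leftarrow A_0$.
\FOR{at most $J$ rounds, each with a fresh batch}
\IF{some $w\in\cW_0$ has $\vol(H(A,w))\ge\theta\vol(A)$ and $P_n(H(A,w))\le\kappa\widehat a$}
\STATE $A\leftarrow A\setminus H(A,w)$.
\ELSE
\STATE Exit the loop.
\ENDIF
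\ENDFOR
\RETURN the law of $(1-\frac1{10d})\,U_{\delta_2}T_A(G)$, in the original coordinates.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Generation for log-concave distributions]\label{thm:logconcave}
Let $d\ge3$ and $\beta\in(0,1/2]$ satisfy $\log(d/\beta)\log^2d\le d$. Then Algorithm~\ref{alg:prune} is an $(n,L,\beta)$-generator for $\cL_d$ with
\[
\max\{L,\log n\}\le C\,d^{5/7}\bigl(\log(d/\beta)\log^2d\bigr)^{2/7}.
\]
\end{theorem}

The stopping rule is justified by the self-adjointness of $U_{\delta_2}$. If the smoothed point often leaves a convex level set of $p$, separating hyperplanes witness the failure. Moving the smoothing from the point to the hyperplanes produces one of the sets \eqref{eq:tests}, and the algorithm would have removed it.

\section{Minimax Theory of Sample Amplification}\label{sec:minimax}

\subsection{Upper Bounds}

Combining the two generators with Proposition~\ref{prop:shuffle} gives the following result.

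\begin{theorem}[Subexponential amplification]\label{thm:upper}
Let $d\ge3$ and $\ell:=\log(dm/\varepsilon)$. Then
\begin{align*}
\log N(\cK_d;m,\varepsilon)&\le C\sqrt{d\,\ell\log d}&&\text{if }\ell\log d\le d,\\
\log N(\cL_d;m,\varepsilon)&\le C\,d^{5/7}(\ell\log^2d)^{2/7}&&\text{if }2\ell\log^2d\le d.
\end{align*}
Both bounds are attained by amplifiers that keep every input point.
\end{theorem}

The number of added points and the error enter only through $\ell$. Adding polynomially many points with inverse polynomial error therefore costs the same, up to a constant in the exponent, as adding one.

\subsection{Minimax Lower Bound}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that, whenever $\ell:=\log(dm/\varepsilon)\le cd$,
\[
\log N(\cL_d;m,\varepsilon)\ge\log N(\cK_d;m,\varepsilon)\ge\tfrac1{100}\sqrt{d\,\ell}.
\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine $\log N(\cK_d;m,\varepsilon)$ up to a factor $O(\sqrt{\log d})$. The lower bound allows the amplifier to alter or discard its input. The hard instance is a ball cut by random halfspaces, as in \citet{nazarov}, \citet{kos} and \citet{eldan}. We weight this prior by a power of the volume, which makes the posterior an exact Poisson process. A pigeonhole argument shows that any plausible output contains $m$ points in directions about which the sample says almost nothing.

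The same construction limits all generators.

\begin{proposition}[Coverage versus sample size]\label{prop:generator}
Let $n\ge2$ and $1\le L\le d/500$. Every $(n,L,1/20)$-generator for $\cK_d$ satisfies $2n+2\ge\exp(d/(600L))$.
\end{proposition}

Together with Theorem~\ref{thm:bodies}, this gives the trade-off $L\log n=\widetilde\Theta(d)$ for $8\le L\le\sqrt d$. A density estimator with $\E\,\TV(\widehat Q,P)\le1/40$ is an $(n,1,1/20)$-generator, since $(1-e^{-1})\widehat Q\{\widehat q>ep\}\le\TV(\widehat Q,P)$. The case $L=1$ thus recovers the exponential lower bound for learning due to \citet{kdr}.

\section{Discussion}\label{sec:discussion}

The boundary of a convex body can encode exponentially many bits, and this makes learning expensive. Amplification only requires a region of probability about $1/n$ in which membership is nearly certain. Theorem~\ref{thm:list} shows that such a region has a short description once $\log n$ exceeds $\sqrt d$ by a logarithmic factor, and Theorem~\ref{thm:lower} shows that no amplifier succeeds much earlier.

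Three questions remain. The first is whether the factor $\sqrt{\log d}$ in the upper bound can be removed. It comes from counting all polynomials of a given degree, without using the monotonicity of the transport map. The second is whether $\exp(\widetilde O(\sqrt d))$ samples suffice for all log-concave distributions. Good cores of that complexity exist by Theorem~\ref{thm:list} applied to a level set, and our loss arises in recognizing one from data. The third is whether the exhaustive search over the list can be replaced by a procedure whose running time is polynomial in the sample size.

\newpage
\appendix

\section{Published Results Used in the Proofs}\label{app:facts}

\begin{fact}[Brenier maps; \citealp{brenier,mccann}; {\citealp[Chapters 2 and 4]{villani}}]\label{fact:brenier}
Let $A\subset\R^d$ be a bounded Borel set of positive volume. There is a convex Lipschitz function $\varphi$ on $\R^d$ such that $T_A=\nabla\varphi$ pushes $\gamma$ forward to $\Unif(A)$. There is a Borel map $S_A$ with $S_A(T_A(g))=g$ for almost every $g$. The distributional Hessian of $\varphi$ is a positive semidefinite matrix-valued measure, and the density $M$ of its absolutely continuous part satisfies $\det M(g)=\gamma(g)\vol(A)$ for almost every $g$.
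\end{fact}

\begin{fact}[Log-concave distributions]\label{fact:lc}
Let $X$ have a log-concave density $p$ on $\R^d$.
\begin{enumerate}
\item[(a)] If $u$ is a unit vector and $\langle u,X\rangle$ has variance $\sigma^2$, then $\langle u,X\rangle$ is log-concave, has density at most $1/\sigma$, and exceeds its mean with probability at least $1/e$. In every dimension, $\Pr\{|X|>t(\E|X|^2)^{1/2}\}\le e^{1-t}$ for $t>0$ \citep[Section 5]{lv}.
\item[(b)] If $X$ is uniform on a convex body, with mean zero and identity covariance, then the body is contained in $(d+1)B$ \citep{kls}.
\item[(c)] $\E\log p(X)\ge\log\max p-d$ \citep{bm}, and $\Var(\log p(X))\le d$ \citep[see][]{fmw}.
\end{enumerate}
\end{fact}

\begin{fact}[Standard estimates]\label{fact:standard}\leavevmode
\begin{enumerate}
\item[(a)] $U_\delta$ is self-adjoint on $L^2(\gamma)$ and multiplies Hermite polynomials of degree $j$ by $e^{-j\delta}$.
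\item[(b)] A uniformly random direction in $\R^d$ makes an angle at most $\pi/3$ with a fixed direction with probability at most $e^{-d/8}$ \citep[Lemma 2.2]{ball}.
\item[(c)] Let $\mathcal H$ be a finite family of events, let $\alpha,b,\beta\in(0,1)$, and let $n\ge3\log(2\#\mathcal H/\beta)/(\alpha^2b)$. By Bernstein's inequality and a union bound, with probability at least $1-\beta$,
\[
|P_n(H)-P(H)|\le\alpha\max\{P(H),b\}\qquad\text{for all }H\in\mathcal H.
\]
\end{enumerate}
\end{fact}

\section{Proofs}\label{app:proofs}

After whitening, each generator below chooses among finitely many densities that are fixed in advance, with ties broken in a fixed order. The generators are therefore measurable. If a step cannot be carried out, for example because no set is eligible, the generator returns an arbitrary fixed density.

\subsection{Proof of Theorems and Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:shuffle}]
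Let $b:=\lceil e^Lm^2/\varepsilon^2\rceil$. Fit $\widehat Q$ on the first $n$ observations and output them unchanged. Divide the remaining observations into $m$ blocks of size $b$. Into each block, insert an independent draw from $\widehat Q$ at a uniformly random position.

Condition on the first $n$ observations. Let $\widehat\beta:=\widehat Q\{\widehat q>e^Lp\}$ and $q':=\widehat q\,\mathbf 1\{\widehat q\le e^Lp\}+\widehat\beta p$. Then $q'$ is a probability density within total variation distance $\widehat\beta$ of $\widehat q$. The ratio $r:=q'/p$ satisfies $r\le e^L+1$ and $\E_Pr=1$, so $\Var_P(r)\le e^L$. If the inserted point were drawn from $q'$, a block would have density $(b+1)^{-1}\sum_{i=1}^{b+1}r(z_i)$ with respect to $P^{\otimes(b+1)}$. By the Cauchy--Schwarz inequality, each actual block is therefore within
\[
\widehat\beta+\tfrac12\sqrt{e^L/(b+1)}\le\widehat\beta+\varepsilon/(2m)
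\]
of $P^{\otimes(b+1)}$. The blocks are conditionally independent. Summing over them and averaging over the first $n$ observations bounds the error by $m\E\widehat\beta+\varepsilon/2\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
We use two lemmas.

\begin{lemma}[Density after smoothing]\label{lem:smooth}
Let $A$ be a bounded Borel set of positive volume and let $\delta>0$. Then $U_\delta T_A(G)$ has a density bounded by $e^{2d\delta}/\vol(A)$.
\end{lemma}

\begin{lemma}[Nets after smoothing]\label{lem:net}
Let $\mathcal F$ be a subset of the unit ball of $L^2(\gamma;\R^r)$, where $r\le d+1$. For $\delta\in(0,1]$ and $\eta\in(0,1/2]$ there is $\mathcal F_0\subseteq\mathcal F$ with
\[
\log\#\mathcal F_0\le\exp\bigl(C\delta^{-1}\log d\,\log(1/\eta)\bigr)
\]
such that every $f\in\mathcal F$ has some $f_0\in\mathcal F_0$ with $\|U_\delta f-U_\delta f_0\|_{L^2(\gamma)}\le\eta$.
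\end{lemma}

\paragraph{Step 1: a point well inside each body.}
For $K\in\cC$ choose $z_K$ with $z_K+R^{-1}B\subseteq K$, and put
\[
f_K:=(1-1/d)\,T_K+z_K/d .
\]
Since $K$ is closed and convex, $U_\delta T_K(g)\in K$ for every $g$. Hence
\begin{equation}\label{eq:margin}
U_\delta f_K(g)+(dR)^{-1}B\subseteq K\qquad\text{for every }g.
\end{equation}
By Lemma~\ref{lem:smooth} and $(1-1/d)^{-d}\le4$, the point $U_\delta f_K(G)$ has a density $q_K$ that vanishes outside $K$ and is at most $4e^{2d\delta}/\vol(K)$ everywhere.

\paragraph{Step 2: finitely many representatives.}
Divide $\cC$ into classes according to the value of $\lfloor\log_2\vol(K)\rfloor$. There are $O(d\log d)$ classes. In each class apply Lemma~\ref{lem:net} to the functions $f_K/R$, with $\eta:=\sqrt{\beta/8}/(dR^2)$, and call the selected bodies representatives. Every $K\in\cC$ has a representative $K_0$ with $\vol(K_0)\ge\vol(K)/2$ and $\|U_\delta f_K-U_\delta f_{K_0}\|_{L^2(\gamma)}\le R\eta$. By \eqref{eq:margin} and Markov's inequality,
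\begin{equation}\label{eq:outside}
\int_{\R^d\setminus K}q_{K_0}\le\Pr\bigl\{|U_\delta f_K(G)-U_\delta f_{K_0}(G)|>(dR)^{-1}\bigr\}\le(dR^2\eta)^2=\beta/8 .
\end{equation}

\paragraph{Step 3: from densities to sets.}
For each representative $K_0$, consider the sets $A_j:=\{q_{K_0}\ge2^j\}$, where $j$ runs over the integers with
\[
\frac1{4\vol(RB)}\le2^j\le\frac{4e^{2d\delta}}{\vol(K_0)}.
\]
There are $O(d\log d)$ such integers. Let $\cA(\delta,\beta)$ consist of all these sets that have positive volume, over all representatives. Since $\log(1/\eta)\le C\log(d/\beta)$, its size is as claimed.

Fix $K$ and its representative $K_0$. Summing a geometric series gives, on $RB$,
\[
\frac{q_{K_0}}2-\frac1{4\vol(RB)}\le\sum_j2^{j-1}\mathbf 1_{A_j}\le q_{K_0}.
\]
Integrate the left inequality over $RB$ and the right one over $RB\setminus K$. With \eqref{eq:outside}, this yields
\[
\sum_j2^{j-1}\Bigl[\vol(A_j)-\beta^{-1}\vol(A_j\setminus K)\Bigr]\ge\frac14-\frac18=\frac18 .
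\]
The weights satisfy $\sum_j2^{j-1}\le4e^{2d\delta}/\vol(K_0)\le8e^{2d\delta}/\vol(K)$. For some $j$, the bracket is therefore at least $e^{-2d\delta}\vol(K)/64$. This $A_j$ has both required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bodies}]
Call a distribution \emph{well rounded} if its mean has norm at most $1/100$ and its covariance lies between $\frac12I$ and $2I$. Put $\zeta:=1/(10d)$.

\begin{lemma}[Rounding]\label{lem:round}
Let $P\in\cL_d$ and $\beta\in(0,1)$. With probability at least $1-\beta$, whitening by the mean and covariance of $\lceil Cd^2/\beta\rceil$ observations makes $P$ well rounded. If $P\in\cL_d$ is well rounded, then
\begin{enumerate}
\item[(a)] $P(\R^d\setminus RB)\le e^{-d}/4$;
\item[(b)] $p((1-\zeta)x+y)\ge p(x)/e$ for all $x\in\R^d$ and all $|y|\le1/(100d)$;
\item[(c)] if $P=\Unif(K)$, then $K\in\cC$.
\end{enumerate}
\end{lemma}

Density ratios and relative volume errors are invariant under invertible affine maps. Put $\beta':=\beta/5$. At the cost of failure probability $\beta'$ and a separate batch of observations, we may assume that $K\in\cC$.

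\paragraph{Step 1: selection.}
Let $\cA:=\cA(\delta,\beta')$ and $a:=e^{-2d\delta}/128$. Apply Fact~\ref{fact:standard}(c) to $\cA$ with $\alpha=\beta'$, $b=a/4$ and failure probability $\beta'$. By Theorem~\ref{thm:list}, the total sample size obeys the stated bound. Call $A\in\cA$ eligible if $P_n(A)\ge a/2$. Let $\widehat A$ maximize $P_n(A)/\vol(A)$ over eligible sets, and return
\[
\widehat Q:=\Unif(\widehat A),\qquad\widehat V:=\vol(\widehat A)/P_n(\widehat A).
\]

\paragraph{Step 2: analysis.}
Work on the event of Fact~\ref{fact:standard}(c). Every eligible set has $P(A)\ge a/4$, and hence $|P_n(A)/P(A)-1|\le\beta'$. The set $A^*$ that Theorem~\ref{thm:list} provides for $K$ has $P(A^*)\ge a$, so it is eligible. By \eqref{eq:density},
\[
\frac{(1-\beta')^2}{\vol(K)}\le\frac{P_n(A^*)}{\vol(A^*)}\le\frac1{\widehat V}\le\frac{1+\beta'}{\vol(K)}\,\widehat Q(K).
\]
It follows that $\widehat Q(K)\ge(1-\beta')^2/(1+\beta')\ge1-3\beta'$ and that $|\widehat V/\vol(K)-1|\le3\beta'$. On $K$,
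\[
\frac{\widehat q}{p}\le\frac{\vol(K)}{\vol(\widehat A)}\le\frac1{P(\widehat A)}\le\frac4a\le e^{2d\delta+7}.
\]
Adding the two failure probabilities to $3\beta'$ gives $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
The first stage relies on the following lemma.

\begin{lemma}[A level set for the tilted density]\label{lem:level}
Let $P\in\cL_d$ be well rounded, let $s\in(0,1]$, and put $Z:=\int p^{1+s}$ and $C_1:=10e^6$. There are $K\in\cC$ and $\lambda>0$ such that $p\ge\lambda$ on $K$ and
\[
\lambda^{1+s}\vol(K)\ge\frac{Z}{C_1\sqrt d},
\qquad
\lambda\vol(K)\ge\frac{e^{-ds^2}}{C_1\sqrt d}.
\]
\end{lemma}

\paragraph{Step 1: parameters.}
Put $\ell:=\log(d/\beta)$ and $k:=d^{5/7}(\ell\log^2d)^{2/7}$, so that $\ell\log^2d\le k\le d$. Set $\beta':=\beta/4$ and
\begin{gather*}
s:=\sqrt{k/d},\qquad\delta_1:=\frac{\ell\log d}{k},\qquad\delta_2:=\frac kd,\qquad\theta:=\frac{\beta'}{600\,dR},\\
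a:=\frac{e^{-ds^2-2d\delta_1}}{128\,C_1\sqrt d},\qquad\Gamma:=3072\,C_1\sqrt d\,e^{2d\delta_1},\\
J:=\Bigl\lfloor\frac{\log\Gamma}{s\theta}\Bigr\rfloor+1,\qquad\kappa:=\frac1{4J},\qquad\eta:=\theta\Bigl(\frac{\kappa^2}{64\,\Gamma}\Bigr)^{1/(2s)}.
\end{gather*}
Then $s,\delta_1,\delta_2\in(0,1]$ and $\eta\le\theta$. Let $\cW_0$ be the net that Lemma~\ref{lem:net} gives for $\cW$ with parameters $\delta_2$ and $\eta$.

In line 2 of the algorithm, apply Fact~\ref{fact:standard}(c) to $\cA(\delta_1,1/2)$ with $\alpha=1/4$, $b=a/4$ and failure probability $\beta'$. In each round of the loop, condition on the earlier batches and apply it to $\{H(A,w):w\in\cW_0\}$ with $\alpha=1/4$, $b=\kappa a/8$ and failure probability $\beta'/J$. With probability at least $1-3\beta'$, the whitened distribution is well rounded and all these estimates hold. We work on this event.

\paragraph{Step 2: the selected set.}
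Write $\Phi(A):=P(A)^{1+s}/\vol(A)^s$. Take $K$ and $\lambda$ from Lemma~\ref{lem:level}, and let $A^*\in\cA(\delta_1,1/2)$ be the set that Theorem~\ref{thm:list} provides for $K$. Then $P(A^*)\ge\lambda\vol(A^*)/2\ge a$, and
\[
\Phi(A^*)\ge\tfrac14\lambda^{1+s}\vol(A^*)\ge\frac{Ze^{-2d\delta_1}}{256\,C_1\sqrt d}.
\]
As in the proof of Theorem~\ref{thm:bodies}, $A^*$ satisfies the constraint in line 2, and every set that satisfies it has $P(A)\ge a/4$ and $P_n(A)/P(A)\in[3/4,5/4]$. Consequently
\[
P(A_0)\ge\frac a4,\qquad\frac34P(A_0)\le\widehat a\le\frac54P(A_0),\qquad\Phi(A_0)\ge\Bigl(\frac35\Bigr)^2\Phi(A^*)\ge\frac{4Z}\Gamma .
\]
H\"older's inequality gives $P(H)^{1+s}\le Z\vol(H)^s$ for every Borel set $H$. Therefore
\begin{equation}\label{eq:holder}
\Bigl(\frac{P(H)}{P(A_0)}\Bigr)^{1+s}\le\frac\Gamma4\Bigl(\frac{\vol(H)}{\vol(A_0)}\Bigr)^s .
\end{equation}

\paragraph{Step 3: pruning stops.}
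A removed set has $P_n(H)\le\kappa\widehat a$, so $P(H)\le\max\{\kappa a/8,\frac43\kappa\widehat a\}\le2\kappa P(A_0)$. After at most $J$ removals, the current set still has $P(A)\ge P(A_0)/2$. By \eqref{eq:holder},
\begin{equation}\label{eq:volume}
\vol(A)\ge\Gamma^{-1/s}\vol(A_0).
\end{equation}
On the other hand, $J$ removals would leave volume at most $e^{-\theta J}\vol(A_0)<\Gamma^{-1/s}\vol(A_0)$. The loop thus ends with a round in which no $w\in\cW_0$ passes the test. From now on $A$ denotes the final set, and $T:=T_A$.

\paragraph{Step 4: the smoothed point is close to a level set.}
Let
\[
\lambda_0:=\frac{\kappa P(A_0)}{8\vol(A_0)},\qquad D:=\{x\in RB:p(x)\ge\lambda_0\}.
\]
The set $D$ is compact and convex, and
\begin{equation}\label{eq:low}
P(A_0\setminus D)\le\lambda_0\vol(A_0)=\kappa P(A_0)/8 .
\end{equation}
In particular, $D$ is nonempty. We claim that
\begin{equation}\label{eq:close}
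\E\dist(U_{\delta_2}T(G),D)\le6R\theta .
\end{equation}

Let $u(g)$ be the unit vector pointing to $U_{\delta_2}T(g)$ from its nearest point in $D$, with $u(g)=0$ if $U_{\delta_2}T(g)\in D$. Put $h(g):=\max_{x\in D}\langle u(g),x\rangle$ and $w:=(u,h/R)/\sqrt2\in\cW$. Then
\[
\langle w(g),\bar x\rangle=\frac{\langle u(g),x\rangle-h(g)}{2R}.
\]
For $x\in D$ this is nonpositive for every $g$, and averaging over $g$ preserves the sign. Hence $f_{A,w}\le0$ on $A\cap D$. For $X\sim\Unif(A)$, the pair $(S_A(X),X)$ has the law of $(G,T(G))$. Since $x\mapsto\bar x$ is affine and $U_{\delta_2}$ is self-adjoint,
\[
\E f_{A,w}(X)=\E\bigl\langle U_{\delta_2}w(G),\overline{T(G)}\bigr\rangle=\E\bigl\langle w(G),\overline{U_{\delta_2}T(G)}\bigr\rangle=\frac{\E\dist(U_{\delta_2}T(G),D)}{2R}.
\]

Suppose that \eqref{eq:close} fails, so that $\E f_{A,w}(X)>3\theta$. Choose $w_0\in\cW_0$ with $\|U_{\delta_2}w-U_{\delta_2}w_0\|_{L^2(\gamma)}\le\eta$, and let $H:=H(A,w_0)$. Then
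\[
\E\bigl(f_{A,w}(X)-f_{A,w_0}(X)\bigr)^2\le\eta^2\le\theta^2 .
\]
Thus $\E f_{A,w_0}(X)>2\theta$. Since $f_{A,w_0}\le1$, this forces $\vol(H)>\theta\vol(A)$. On $H\cap D$ the two functions differ by more than $\theta$, so Markov's inequality gives $\vol(H\cap D)\le(\eta/\theta)^2\vol(A_0)$. By \eqref{eq:holder} and the choice of $\eta$,
\[
\Bigl(\frac{P(H\cap D)}{P(A_0)}\Bigr)^{1+s}\le\Gamma\Bigl(\frac\eta\theta\Bigr)^{2s}=\Bigl(\frac\kappa8\Bigr)^2\le\Bigl(\frac\kappa8\Bigr)^{1+s}.
\]
Adding \eqref{eq:low} gives $P(H)\le\kappa P(A_0)/4\le\kappa\widehat a/3$. Because $\kappa a/8\le\kappa\widehat a/4$, the last batch has $P_n(H)\le\frac54\cdot\frac13\kappa\widehat a<\kappa\widehat a$. So $w_0$ passes the test in the last round, contrary to Step 3. This proves \eqref{eq:close}.

\paragraph{Step 5: the density ratio.}
Let $Y:=(1-\zeta)U_{\delta_2}T(G)$ be the output point. By \eqref{eq:close} and Markov's inequality, $U_{\delta_2}T(G)$ is within $1/(100d)$ of $D$ except with probability $600dR\theta=\beta'$. In that case Lemma~\ref{lem:round}(b) gives $p(Y)\ge\lambda_0/e$. By Lemma~\ref{lem:smooth}, \eqref{eq:volume} and $(1-\zeta)^{-d}\le2$, the density of $Y$ is at most $2e^{2d\delta_2}\Gamma^{1/s}/\vol(A_0)$. Hence, outside an event of total probability $4\beta'=\beta$,
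\[
\frac{\widehat q(Y)}{p(Y)}\le\frac{64e\cdot e^{2d\delta_2}\,\Gamma^{1/s}}{\kappa a}=:e^L .
\]

\paragraph{Step 6: the sizes.}
Since $k^{7/2}=d^{5/2}\ell\log^2d$, we have
\[
\ell\le d\delta_1\le\frac{d\delta_1}{s}=\frac{k^2}{d\log d}\le k,\qquad ds^2=d\delta_2=k .
\]
Also $\log\Gamma\le Cd\delta_1$ and $\log(1/a)\le Ck$. Because $s\ge d^{-1/2}$, each of $\log(1/\theta)$, $\log J$ and $\log(1/\kappa)$ is at most $C\ell$. It follows that $L\le Ck$ and $\log(1/\eta)\le Ck^2/(d\log d)$. Lemma~\ref{lem:net} now gives $\log\#\cW_0\le e^{Ck}$, and Theorem~\ref{thm:list} gives $\log\#\cA(\delta_1,1/2)\le e^{Ck}$. Each of the at most $J+2$ batches therefore has size at most $e^{Ck}$, and $\log n\le Ck$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\beta:=\varepsilon/(2m)$, so that $\log(d/\beta)\le2\ell$. For $\cK_d$, Theorem~\ref{thm:bodies} with $\delta:=\sqrt{\ell\log d/d}\le1$ gives a generator with $\max\{L,\log n\}\le C\sqrt{d\ell\log d}$. For $\cL_d$, use Theorem~\ref{thm:logconcave}. In both cases Proposition~\ref{prop:shuffle} yields $\log N\le\max\{L,\log n\}+C\ell$. Since $\ell\le d$, the last term is absorbed by the stated bounds.
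\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The hard prior is supplied by the following lemma. Angles between points are measured at the origin, and $v(K):=\vol(K)/\vol(B)$.

\begin{lemma}[Random cuts]\label{lem:poisson}
Let $n\ge2$, $m\ge1$, $\Lambda>0$ and $\delta\in(0,1/100]$, and put $\tau^2:=40\log(2(n+m))$. There is a random convex body $K\subseteq B$ with the following properties, where $X=(X_1,\dots,X_n)$ has law $\Unif(K)^{\otimes n}$ given $K$.
\begin{enumerate}
\item[(a)] $\E\,v(K)^{-j}\le e^{j\Lambda}$ for $j=1,2$.
\item[(b)] Suppose that $y_1,\dots,y_m$ have norms in $[1-\delta,1]$ and make angles at least $\pi/6$ with one another and with every $X_i$. Then
\[
\Pr\{y_1,\dots,y_m\in K\mid X\}\le\exp\bigl(-\tfrac12m\Lambda e^{-3\delta\tau^2}\bigr).
\]
\end{enumerate}
\end{lemma}

Put $t:=\sqrt{d\ell}/100$. Since $\ell\ge\log d$, the condition $\ell\le cd$ with a small $c\le10^{-4}$ forces $d$ to be large. We may thus assume that
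\[
\ell\le t\le10^{-4}d,\qquad d^{1/3}\le t,\qquad d\ge8^6 .
\]
It suffices to rule out error $\varepsilon$ at $n:=\lfloor e^t\rfloor$. Note that $n+m\le2e^t$. Apply Lemma~\ref{lem:poisson} with $\Lambda:=d^{1/3}$ and $\delta:=4t/d$. Call a list of $n+m$ points \emph{spread} if all norms lie in $[1-\delta,1]$ and all pairwise angles are at least $\pi/3$. Let $E_K$ be the event that the list is spread and contained in $K$.

\paragraph{Step 1: real samples pass.}
The law $\Unif(K)$ is at most $v(K)^{-1}\Unif(B)$. By a union bound over points and pairs, Fact~\ref{fact:standard}(b) and Lemma~\ref{lem:poisson}(a), $n+m$ independent points of $K$ violate $E_K$ with average probability at most
\[
(n+m)e^{\Lambda-\delta d}+(n+m)^2e^{2\Lambda-d/8}\le2e^{-2t}+4e^{4t-d/8}\le6e^{-2\ell}\le\varepsilon/2 .
\]

\paragraph{Step 2: amplified samples fail.}
Given $X$, the output of an amplifier is independent of $K$. Condition on $X$ and on a spread output. By the triangle inequality for angles, each $X_i$ makes an angle smaller than $\pi/6$ with at most one output point. At least $m$ output points therefore satisfy the hypothesis of Lemma~\ref{lem:poisson}(b). We have $\tau^2\le80t$, and so $3\delta\tau^2\le960t^2/d\le\ell/6$. Also $m\Lambda\ge\varepsilon e^{\ell/3}$ and $e^{\ell/6}\ge d^{1/6}\ge8$. The output thus satisfies $E_K$ with average probability at most
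\[
\exp\bigl(-\tfrac12\varepsilon e^{\ell/6}\bigr)\le e^{-4\varepsilon}\le1-1.7\,\varepsilon,
\]
where the last inequality holds for $\varepsilon\le1/2$ by convexity.

The two average probabilities of $E_K$ differ by at least $1.2\,\varepsilon$. For some $K$, the error of the amplifier therefore exceeds $\varepsilon$. The inequality between the two classes follows from $\cK_d\subset\cL_d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generator}]
We may assume that $n\le e^{d/16}$. Apply Lemma~\ref{lem:poisson} with $m=1$, $\Lambda=1$ and $\delta:=(L+4)/d\le5L/d\le1/100$, and draw $Y\sim\widehat Q$. Let $D_X$ be the set of points of $B$ that have norm below $1-\delta$ or make an angle below $\pi/6$ with some $X_i$. Then $\vol(D_X)/\vol(B)\le e^{-\delta d}+ne^{-d/8}$. By Lemma~\ref{lem:poisson}(a),
\[
\Pr\{Y\in D_X,\ \widehat q(Y)\le e^Lp(Y)\}\le e^{L+1}\bigl(e^{-\delta d}+ne^{-d/8}\bigr)\le2e^{-3}<0.1 .
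\]
The event $\widehat q(Y)\le e^Lp(Y)$ has probability at least $0.95$ and almost surely implies $Y\in K$. Hence $\Pr\{Y\in K\setminus D_X\}\ge0.85$. By Lemma~\ref{lem:poisson}(b), this probability is at most $\exp(-\frac12e^{-3\delta\tau^2})$. It follows that $e^{-3\delta\tau^2}<1/e$, and so $1<3\delta\tau^2\le600\,(L/d)\log(2n+2)$.
\end{proof}

\subsection{Proof of Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Take $\varphi$ and $M$ from Fact~\ref{fact:brenier}, and put $\rho:=e^{-\delta}$ and $\sigma^2:=1-\rho^2\le2\delta$. The function $\varphi_\sigma(x):=\E\varphi(x+\sigma G')$ is smooth and convex, and $F(g):=U_\delta T_A(g)=\nabla\varphi_\sigma(\rho g)$. The Hessian of $\varphi_\sigma$ is the convolution of the distributional Hessian of $\varphi$ with a Gaussian density. Dropping the singular part, which is positive semidefinite, gives
\[
DF(g)\succeq\rho\,\E M(\rho g+\sigma G').
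\]
In particular, the expectation is finite. The matrix $M$ is positive definite almost everywhere. Since $\log\det$ is monotone and concave on positive definite matrices, Jensen's inequality and Fact~\ref{fact:brenier} yield
\begin{align*}
\log\det DF(g)&\ge-d\delta+\log\vol(A)+\E\log\gamma(\rho g+\sigma G')\\
&=-d\delta+\log\vol(A)+\log\gamma(g)+\tfrac12\sigma^2(|g|^2-d)\\
&\ge\log\bigl(\gamma(g)\vol(A)\bigr)-2d\delta .
\end{align*}
Thus $DF$ is symmetric and positive definite everywhere, and $F$ is a diffeomorphism onto its image. The density of $F(G)$ at $F(g)$ equals $\gamma(g)/\det DF(g)\le e^{2d\delta}/\vol(A)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $j:=\lfloor\delta^{-1}\log(4/\eta)\rfloor$, and let $\Pi$ be the orthogonal projection onto $\R^r$-valued polynomials of degree at most $j$. Its range has dimension $r\binom{d+j}{j}\le(d+1)^{j+1}$. Choose a maximal $\mathcal F_0\subseteq\mathcal F$ whose projections are pairwise more than $\eta/2$ apart. These projections lie in the unit ball, so a volume comparison gives $\log\#\mathcal F_0\le(d+1)^{j+1}\log(5/\eta)$. This implies the stated bound. By maximality, each $f\in\mathcal F$ has some $f_0\in\mathcal F_0$ with $\|\Pi(f-f_0)\|\le\eta/2$. Fact~\ref{fact:standard}(a) then gives
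\[
\|U_\delta(f-f_0)\|\le\eta/2+2e^{-\delta(j+1)}\le\eta . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
An affine change of coordinates alters the whitened distribution only by an orthogonal map. For the first claim we may therefore assume that $P$ has mean zero and identity covariance. By Fact~\ref{fact:lc}(a), the coordinates have bounded fourth moments. With $n$ observations, the empirical mean $\widehat\mu$ and second moment matrix $\widehat S$ satisfy $\E|\widehat\mu|^2=d/n$ and $\E\|\widehat S-I\|_{\mathrm F}^2\le Cd^2/n$. By Markov's inequality, with probability at least $1-\beta$ we have $|\widehat\mu|\le1/200$ and $\|\widehat\Sigma-I\|_{\mathrm{op}}\le1/4$, where $\widehat\Sigma=\widehat S-\widehat\mu\widehat\mu^\top$. The map $x\mapsto\widehat\Sigma^{-1/2}(x-\widehat\mu)$ then makes $P$ well rounded.

Now let $X\sim P$ be well rounded. Since $\E|X|^2\le4d$, Fact~\ref{fact:lc}(a) gives $\Pr\{|X|>R\}\le\exp(1-50d^{3/2})$, which proves (a). The same fact gives, for every unit vector $u$,
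\[
\Pr\{\langle u,X\rangle\ge1/10\}\ge1/e-0.11\sqrt2>1/10 .
\]
By separation, every closed convex set of probability at least $9/10$ contains $\frac1{10}B$. Together with Fact~\ref{fact:lc}(b), this shows that $\frac1{10}B\subseteq K\subseteq3dB$ when $P=\Unif(K)$, which proves (c).

By Fact~\ref{fact:lc}(c) and Markov's inequality, the level set $\{p\ge e^{-10d}\max p\}$ has probability at least $9/10$. It therefore contains $\frac1{10}B$, and in particular the point $y/\zeta$ when $|y|\le1/(100d)$. By log-concavity,
\[
p((1-\zeta)x+y)\ge p(x)^{1-\zeta}\bigl(e^{-10d}\max p\bigr)^\zeta\ge p(x)/e,
\]
which proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Let $\psi(r):=\log\int p^r$ for $r>0$. Then $\psi'(r)$ and $\psi''(r)$ are the mean and variance of $\log p$ under the log-concave density proportional to $p^r$. By Fact~\ref{fact:lc}(c), $\psi''(r)\le d/r^2\le d$ for $r\ge1$. Put $\mu:=\psi'(1+s)$. Since $\psi(1)=0$, a Taylor expansion at $1+s$ gives
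\begin{equation}\label{eq:taylor}
\log Z-s\mu\ge-ds^2/2 .
\end{equation}

Let $P^{(s)}$ have density $p^{1+s}/Z$. By Jensen's inequality and Fact~\ref{fact:lc}(c), $Z\ge(e^{-d}\max p)^s$, so $P^{(s)}\le e^dP$. By Lemma~\ref{lem:round}(a) and Chebyshev's inequality, the set of $x\in RB$ with $|\log p(x)-\mu|\le2\sqrt d$ has $P^{(s)}$-probability at least $1/2$. Cover this range of $\log p$ by at most $5\sqrt d$ unit intervals. For some $b\le\mu+2\sqrt d$, the set
\[
E:=\{x\in RB:b\le\log p(x)\le b+1\}
\]
has $P^{(s)}(E)\ge1/(10\sqrt d)$.

Put $\lambda:=e^{b-1}$ and $K:=\{x\in RB:p(x)\ge\lambda\}\supseteq E$. For any $x\in E$, Lemma~\ref{lem:round}(b) shows that $K$ contains the ball of radius $1/(100d)$ around $(1-\zeta)x$. Thus $K\in\cC$. Since $p\le e^2\lambda$ on $E$,
\[
\frac Z{10\sqrt d}\le\int_Ep^{1+s}\le e^4\lambda^{1+s}\vol(K),
\]
which gives the first inequality. By \eqref{eq:taylor},
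\[
\log(Z\lambda^{-s})\ge-ds^2/2-2s\sqrt d\ge-ds^2-2 .
\]
Dividing the previous display by $\lambda^s$ gives the second inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
Let $\Psi$ be the upper tail function of a standard normal variable. For $1\le x\le y$,
\begin{equation}\label{eq:tail}
e^{-(y^2-x^2)}\le\Psi(y)/\Psi(x)\le e^{-(y^2-x^2)/2},
\end{equation}
because the hazard rate $-\Psi'(z)/\Psi(z)$ lies between $z$ and $z+1/z\le2z$ for $z\ge1$.

Let $\Xi$ be a Poisson process on $\R^d$ with the finite intensity $\nu:=\Lambda\gamma/\Psi(\tau)$, and write $\E_0$ for expectation under its law. The set
\[
K:=\{x\in B:\langle u,x\rangle\le\tau\text{ for all }u\in\Xi\}
\]
is a convex body. A point $x\in B$ lies in $K$ exactly when $\Xi$ misses $H_x:=\{u:\langle u,x\rangle>\tau\}$. For $x\neq0$ we have $\nu(H_x)=\Lambda\Psi(\tau/|x|)/\Psi(\tau)\le\Lambda$. Hence $v:=v(K)$ satisfies $\E_0v\ge e^{-\Lambda}$. The prior is the law of $\Xi$ reweighted by $v^n/\E_0v^n$.

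For (a), two applications of Jensen's inequality give
\[
\E v^{-j}=\frac{\E_0v^{n-j}}{\E_0v^n}\le(\E_0v^n)^{-j/n}\le(\E_0v)^{-j}\le e^{j\Lambda}.
\]

For (b), the weight $v^n$ cancels the normalization of the likelihood. The joint density of $(\Xi,X)$ with respect to the product of the Poisson law and Lebesgue measure is thus proportional to $\mathbf 1\{X_1,\dots,X_n\in K\}$. Given $X$, the process $\Xi$ is therefore Poisson with intensity $\nu$ restricted to the complement of $\bigcup_iH_{X_i}$.

Put $\Lambda':=\Lambda\Psi(\tau/(1-\delta))/\Psi(\tau)$, so that $\nu(H_{y_j})\ge\Lambda'$ for each $j$. Since $(1-\delta)^{-2}-1\le3\delta$, \eqref{eq:tail} gives $\Lambda'\ge\Lambda e^{-3\delta\tau^2}$. Suppose that nonzero points $x,y\in B$ make an angle at least $\pi/6$. Every $u\in H_x\cap H_y$ has inner product greater than $2\tau$ with $x/|x|+y/|y|$, a vector of norm at most $2\cos(\pi/12)$. Since $\sec^2(\pi/12)-(1-\delta)^{-2}\ge1.0717-1.0204>1/20$, \eqref{eq:tail} yields
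\[
\nu(H_x\cap H_y)\le\Lambda\,\frac{\Psi(\tau\sec(\pi/12))}{\Psi(\tau)}\le\Lambda'e^{-\tau^2/40}=\frac{\Lambda'}{2(n+m)} .
\]
The part of $H_{y_j}$ that lies outside all $H_{X_i}$ and all other $H_{y_{j'}}$ therefore has $\nu$-measure at least $\Lambda'/2$. These $m$ parts are disjoint, and $\Xi$ must miss all of them if $y_1,\dots,y_m\in K$. Given $X$, this has probability at most $\exp(-m\Lambda'/2)$.
\end{proof}

\end{document}
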